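# Weak factors with moving betas: when many assets help and when they cannot

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well the risk premium of a weak factor can be estimated from $N$ assets and $T$ periods when betas move in a way that may respond to past returns. The model has strong, weak and missing factors and constant premia. We assume unpredictable factor innovations with constant conditional covariance, weakly dependent idiosyncratic errors, bounded moments of all orders, and a rank condition. Weak betas have size $\theta/\sqrt T\to0$. Over $l$ periods, loadings change by a relative amount of order at most $(l/T)^s$, where $0<s\le1$. Let $n=\min\{N,T^{2s}\}\to\infty$. For $s>1/2$, uniformly consistent estimation is possible if and only if $\theta\,n^{(2s-1)/(8s-2)}\to\infty$. For $s\le1/2$, which includes diffusive betas, and $\theta$ below a constant, the premium is unidentified in the worst case, however many assets are observed. We obtain the minimax rate for every $s>1/2$, and for $s\le1/2$ when $\theta$ exceeds a larger constant. A suitably tuned rolling sample-split estimator attains it, given the number of missing factors and the identity of the weak ones. We also construct conservative confidence sets that remain valid without identification.

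*Key words:* risk premia, weak factors, time-varying betas, feedback, sample splitting, minimax rate.

*JEL classification codes:* C33, C38, C58, G12.

## 1 Introduction

Many proposed pricing factors are only slightly correlated with returns. Their betas are no larger than the errors made in estimating them, and the two-pass procedure of Fama and MacBeth (1973) then breaks down (Kan and Zhang, 1999; Kleibergen, 2009).

Anatolyev and Mikusheva (2022) showed that a large cross-section can repair this. Their four-split estimator instruments betas from one part of the sample with betas from another. It is consistent when betas are of order $T^{-1/2}$, even if the errors contain strong missing factors. Other many-asset methods have been developed by Jegadeesh et al. (2019), Kong (2023), Giglio, Xiu and Zhang (2025), and Kleibergen and Zhan (2025).

Sample splitting relies on the betas being the same in different parts of the sample. In practice, firms and funds change their exposures, often in response to their own past returns. Anatolyev and Mikusheva suggest that shorter subsamples could accommodate slow changes, and leave the matter open. This raises a question about all estimators. Can many assets still compensate for the weakness of a factor when betas move?

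We answer it in a model with strong observed, weak observed and strong missing factors. Premia are constant. Factor innovations are martingale differences with constant conditional covariance. We impose moment bounds, weak dependence of the idiosyncratic errors and a rank condition. Weak betas have size $b=\theta/\sqrt T$ with $b$ small. All loadings may depend arbitrarily on the past, provided their relative change over $l$ periods is at most of order $(l/T)^s$. With $n=\min\{N,T^{2s}\}$ large, the results are as follows.

1. If $1/2<s\le1$, the minimax error for the weak premia is of order
$$\min\{1,\;T^{-1/2}+\mathcal I^{-1/2}\},\qquad \mathcal I=n\min\{\theta^2,\ \theta^{4+2/(2s-1)}\}.$$
Consistent estimation therefore requires exactly that $\theta\gg n^{-(2s-1)/(8s-2)}$. The exponent is $1/6$ at $s=1$, is $1/8$ at $s=3/4$, and tends to zero as $s\downarrow1/2$.

2. If $s\le1/2$ and $\theta$ is below a constant, different premia can generate exactly the same distribution of the data, for every $N$. If $\theta$ is above a larger constant, the minimax error is of order $T^{-1/2}+(n\theta^2)^{-1/2}$. We do not close the gap between the two constants.

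For comparison, with constant betas and independent errors the boundary is $\theta\asymp N^{-1/4}$, as with many weak instruments (Chao and Swanson, 2005; Mikusheva and Sun, 2022). The gain from a large cross-section is thus polynomially smaller even when betas are Lipschitz in time. At the roughness of a diffusion, adding assets no longer lowers the order of the required factor strength.

There is a large literature on time-varying betas. It typically relies on observed conditioning variables (Gagliardini, Ossola and Scaillet, 2016) or on betas that can be estimated asset by asset (Lewellen and Nagel, 2006; Ang and Kristensen, 2012; Cattaneo, Crump and Wang, 2022). To our knowledge, it does not give the boundary for weak betas with feedback. Loss of identification through feedback is known in short panels (Chamberlain, 2022; Bonhomme, Dano and Graham, 2025). Here it persists as both dimensions grow.

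Several ingredients are borrowed. Forming portfolios on past betas and re-estimating their exposures goes back to Black, Jensen and Scholes (1972). The resulting moment conditions are those of Hansen and Singleton (1982). Using some periods as proxies for missing loadings, and others as instruments, is the idea of Anatolyev and Mikusheva. Our Example 1 adapts to betas the observation that returns can be white noise although expected returns vary (Campbell, 1991; Pástor and Stambaugh, 2009).

Section 2 describes the problem and Section 3 states the assumptions. Section 4 gives the lower bounds. Section 5 presents the estimator and its optimality, and Section 6 treats inference. Proofs are in the Appendix.

A word on notation: $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|X\|_q=(E\|X\|^q)^{1/q}$, and $\sigma_{\min}$ is the smallest singular value. Inequalities between symmetric matrices refer to the positive semidefinite order.

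## 2 Formulation of the problem

We observe an $N$-vector of excess returns $r_t$ and a $k_F$-vector of factors $F_t=\phi+f_t$ for $t=1,\dots,T$. The mean $\phi$ is unknown. Returns follow the conditional pricing model
$$r_t=B_t(\lambda+f_t)+\mu_tv_t+e_t. \tag{1}$$
The $k_v$ factors $v_t$ are missing and carry no premium. The loadings $B_t$ and $\mu_t$ are determined before date $t$ but are not observed. The parameter of interest is $\lambda$.

**Weak factors.** Write $B_t=(B_{1t},B_{2t})$ and $\lambda=(\lambda_1',\lambda_2')'$, with blocks of sizes $k_1$ and $k_2$. The entries of $B_{1t}$ and $\mu_t$ are of order one, and those of $B_{2t}$ are of order $b\in(0,1]$. We measure strength by
$$\theta=b\sqrt T .$$
Anatolyev and Mikusheva consider constant loadings and fixed $\theta$.

**Moving betas.** The next example shows that the movement of weak betas can erase all evidence of them.

**Example 1.** There is one factor, and $f_t=\pm1$ are independent fair signs. Let $b\le1/2$ and $\lambda\in[0,1]$, and put $a_t=b(\lambda+f_t)$ and $c_t=\sqrt{1-a_t^2}$. Let $\tilde u_1,\eta_1,\dots,\eta_T$ be independent $N(0,I_N)$ vectors, independent of the factor. Define
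$$\nu_t=a_t\tilde u_t+c_t\eta_t,\qquad \tilde u_{t+1}=c_t\tilde u_t-a_t\eta_t. \tag{2}$$
Then $r_t=\nu_t$ satisfies (1) with betas $\beta_t=b\tilde u_t$ and errors $e_t=c_t\eta_t$.

The map (2) is orthogonal. By induction, given the factor path, $\nu_1,\dots,\nu_t,\tilde u_{t+1}$ are independent $N(0,I_N)$ vectors. Hence *returns are i.i.d. standard normal and independent of the factor, whatever $\lambda$ is*.

The betas nevertheless move slowly. Given the factor path, the coordinates of $\tilde u_{t+l}-\tilde u_t$ are independent centered Gaussians with variance
$$2\Big(1-\prod_{j=t}^{t+l-1}c_j\Big)\le 8b^2l=8\theta^2\,l/T. \tag{3}$$
For $\lambda=0$ and $\theta=1/2$, the correlation between an asset's first and last beta is about $e^{-1/8}\approx0.88$. The dynamics resemble hedging, since exposure falls whenever the asset's own shock makes it look more exposed. $\square$

**Remark.** For small $b$ and $\lambda$, the example uses essentially the least movement possible. Consider any one-factor model with such a factor, $Er_{it}^2=1$ and $E\beta_{it}^2=b^2$. For $z=r_{it}f_t$ we have
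$$E[zr_{i,t+1}]=\lambda E[zr_{i,t+1}f_{t+1}],\qquad E[zr_{i,t+1}f_{t+1}]=E[z\beta_{i,t+1}]\ge b^2-\|\beta_{i,t+1}-\beta_{it}\|_2 .$$
So $\lambda$ is a ratio of population moments whenever $E(\beta_{i,t+1}-\beta_{it})^2<b^4$. In Example 1 this expectation is $b^4(1+\lambda^2)(1+O(b^2))$.

## 3 Setup and assumptions

### 3.1 Model

Fix $k_1,k_2\ge1$ and $k_v\ge0$, and put $m=k_1+k_v$ and $k=m+k_2$. Also fix $s\in(0,1]$, $C_\beta>0$ and constants $M_q\ge1$ for $q\ge2$. Write $M=M_2$. We call all of these the constants of the model. Let
$$\Gamma_t=(B_{1t},\,B_{2t}/b,\,\mu_t),\qquad n=\min\{N,T^{2s}\}.$$
There is a filtration $(\mathcal G_t)$ to which $(f_t,v_t,e_t)$ is adapted, and $\Gamma_t$ is $\mathcal G_{t-1}$-measurable. The following conditions hold for all dates and all $q\ge2$.

**Assumption FACTORS.** We have $\|\lambda\|,\|\phi\|\le M$. Given $\mathcal G_{t-1}$, the vector $(f_t',v_t')'$ has mean zero, covariance $\mathrm{diag}(\Sigma_F,I_{k_v})$, and $L^q$ norm at most $M_q$. The matrix $\Sigma_F\ge I/M$ is nonrandom.

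**Assumption LOADINGS.**

(i) $\|\Gamma_t\|_q\le M_q\sqrt N$.

(ii) $\Gamma_t'\Gamma_t\ge (N/M)I_k$ with probability at least $1-M/n$.

(iii) $\|\Gamma_t-\Gamma_j\|_q\le C_\beta M_q\sqrt N\,(|t-j|/T)^s$.

**Assumption ERRORS.** Given $(\mathcal G_{t-1},f_t,v_t)$, the vector $e_t$ has mean zero, and $a'e_t$ has $L^q$ norm at most $M_q$ for every unit vector $a$.

Let $\mathcal P=\mathcal P(N,T,b)$ be the set of processes satisfying (1) and these assumptions.

### 3.2 Discussion of assumptions

LOADINGS(iii) limits how far loadings move but not why they move. The case $s=1$ covers loadings that are Lipschitz in $t/T$. The case $s=1/2$ covers diffusions in $t/T$ and autoregressions with roots local to unity. Each loading moves in proportion to its own size, so changes in strong loadings can be far larger than the weak betas themselves.

ERRORS allows conditional heteroskedasticity and weak cross-sectional dependence. Past errors may affect all future loadings.

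Our assumptions and those of Anatolyev and Mikusheva are not nested. They allow serially dependent factors and need few moments, and their estimator does not use the identity of the weak factors. We restrict these aspects in order to let the loadings move. We do not treat time-varying premia.

## 4 Limits to estimation

Define
$$\mathcal I=\begin{cases} n\min\{\theta^2,\ \theta^{4+2/(2s-1)}\}, & s>1/2,\\ n\theta^2,& s\le1/2.\end{cases}$$

**Theorem 1.** *Let $N\ge k$, and let each $M_q$ exceed a constant that depends only on $q$ and $k$. Let $C_\beta>0$ be arbitrary and put $\theta_0=\min\{C_\beta,1/30\}$.*

*(a) Suppose $\theta\le\theta_0\min\{1,T^{1/2-s}\}$. Then $\mathcal P$ contains a family of processes that all give the same distribution of the data, while the first coordinate of $\lambda_2$ takes every value in $[0,1]$.*

*(b) There is $c>0$, depending only on the constants of the model, such that for every $\theta$ and every estimator $\tilde\lambda_2$,*
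$$\sup_{P\in\mathcal P}P\Big(\|\tilde\lambda_2-\lambda_2\|\ge c\min\{1,\,T^{-1/2}+\mathcal I^{-1/2}\}\Big)\ge\frac38 .$$

Part (a) comes from Example 1. When $s>1/2$, those betas are too rough unless $\theta$ is very small. Smoother betas can still cancel the evidence about themselves, but only after a delay of about $T\theta^{2/(2s-1)}$ periods. Only evidence more recent than this remains usable. The information $\theta^4$ per asset is therefore multiplied by $\theta^{2/(2s-1)}$.

The cap $T^{2s}$ on the useful number of assets has a different source. Strong betas can move by $T^{-s}$ between the date a hedge is set and the date it is used. The resulting risk cannot be diversified away. It is as large as the idiosyncratic risk of a portfolio of $T^{2s}$ assets.

Both parts are worst-case statements. The constructions use conditionally Gaussian errors and do not rely on missing factors.

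## 5 Rolling-split estimator of the risk premia

### 5.1 Idea of the proposed solution

This subsection is heuristic. Take one weak factor, estimate betas on the last $L=T/K$ periods, and use the estimates as portfolio weights. The weights are predetermined, so the portfolio is correctly priced whatever the betas do. The difficulty is to ensure that it has exposure to the factor.

Its exposure per asset is $b^2$ plus the covariance between the estimation error and the current beta. The estimation error has size $L^{-1/2}$, and during the window it can move the beta by $bK^{-s}$. Relative to $b^2$, the covariance is therefore at most of order
$$K^{1/2-s}/\theta .$$
Shortening the window reduces this ratio exactly when $s>1/2$. It also makes the weights noisier, so we use the longest window that keeps the ratio small.

The portfolio must also be hedged against the strong factors. Their loadings move too, so the hedge uses only the last $2m$ returns. Half of these serve as proxies for the current strong loadings and half as instruments. Dates on which this small regression is poorly conditioned are skipped.

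### 5.2 Algorithm for constructing the rolling-split estimator

Let $T\ge8m$. Choose an integer $1\le L\le T/2$ and a constant $c_*>0$, and put $K=T/L$. Carry out steps (1)–(3) for each $t\in\mathcal T=\{L+2m+1,\dots,T\}$.

(1) Let $\hat\Sigma_t$ be the sample covariance of the factors over dates $t-2m-L,\dots,t-2m-1$. If $\hat\Sigma_t\ge c_*I$, let $Z_t=(Z_{1t},Z_{2t})$ be the $N\times k_F$ matrix of slopes from regressing returns on a constant and the factors over these dates. Otherwise put $Z_t=0$.

(2) Form $V_t=(r_{t-2m},\dots,r_{t-m-1})$ and $U_t=(r_{t-m},\dots,r_{t-1})$. Put $\chi_t=1$ if $\hat\Sigma_t\ge c_*I$ and $\sigma_{\min}(V_t'U_t)\ge c_*N$, and $\chi_t=0$ otherwise. When $\chi_t=1$, let
$$W_t=I_N-U_t(V_t'U_t)^{-1}V_t' .$$

(3) If $\chi_t=0$, put $y_t=0$. Otherwise let $y_t=(y_{1t}',y_{2t}')'$, where
$$y_{1t}=Z_{1t}'r_t/N,\qquad y_{2t}=Z_{2t}'W_tr_t/N .$$

(4) Regress $y_t$ on a constant and $F_t$ over $\mathcal T$. Let $\hat H$ be the $k_F\times k_F$ matrix of slopes and $\bar y$ the sample mean of $y_t$. The estimator is
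$$\hat\lambda=\hat H^{-1}\bar y,$$
with $\hat\lambda=0$ if an inverse does not exist.

### 5.3 Consistency and optimality

Put
$$\varepsilon=\Big(1+\frac{\sqrt K}{\theta}\Big)\big(b+n^{-1/2}+K^{-s}\big),\qquad \rho=\frac1{\sqrt T}+\frac{1}{\theta\sqrt n}\Big(1+\frac{\sqrt K}{\theta}\Big).$$

**Theorem 2.** *Fix $c_*>0$ sufficiently small, depending only on the constants of the model. For each $\alpha\in(0,1)$ there are $c_\alpha,C_\alpha>0$, not depending on $N,T,b$ or $L$, with the following property. If $\varepsilon+\rho\le c_\alpha$, then under every $P\in\mathcal P$, with probability at least $1-\alpha$,*
$$\|\hat\lambda_1-\lambda_1\|\le C_\alpha T^{-1/2},\qquad\|\hat\lambda_2-\lambda_2\|\le C_\alpha\rho. \tag{4}$$

Define the minimax error $R^*$ as the infimum of all $x$ for which some estimator satisfies $\sup_{P\in\mathcal P}P(\|\tilde\lambda_2-\lambda_2\|>x)\le1/4$. In both corollaries the $M_q$ are as in Theorem 1.

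**Corollary 1.** *There is a constant $C$ such that the following holds. Suppose $n\ge C$, $b\le1/C$, and either $s>1/2$ or $\theta\ge C$. Then*
$$R^*\asymp\min\{1,\;T^{-1/2}+\mathcal I^{-1/2}\}.$$
*When $\mathcal I\ge C$, the rolling-split estimator attains this rate, with $K\asymp\max\{1,\theta^{-2/(2s-1)}\}$ if $s>1/2$ and with $K\asymp1$ if $s\le1/2$.*

**Corollary 2.** *Let $N,T\to\infty$ at arbitrary relative rates, and let $b\to0$.*

*(a) Let $s>1/2$. An estimator of $\lambda_2$ that is consistent uniformly over $\mathcal P$ exists if and only if*
$$\theta\,n^{(2s-1)/(8s-2)}\to\infty .$$
*Whenever one exists, the rolling-split estimator with $K\asymp n^{1/(4s-1)}$ is uniformly consistent.*

*(b) Let $s\le1/2$. No estimator is uniformly consistent if $\theta\le\theta_0$. If $\theta\to\infty$, the rolling-split estimator with $K\asymp\theta$ is uniformly consistent.*

The window in part (a) does not depend on the strength of the factor. For Lipschitz betas and $N\le T^2$, its length is $T/N^{1/3}$. A larger cross-section thus calls for shorter windows.

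## 6 Inference procedures using the rolling-split portfolios

Under feedback, the variance of a portfolio can depend on its past performance, so we do not rely on a normal approximation. We invert moment conditions, as in Stock and Wright (2000). The critical values come from an exponential martingale bound of the kind studied by de la Peña, Klass and Lai (2004).

Put
$$\zeta=b+L^{-1/2},\qquad \sigma=b^2(1+\varepsilon)+\zeta n^{-1/2},\qquad \Upsilon=\mathrm{diag}(I_{k_1},\sigma I_{k_2}).$$
Let $\Theta$ be the set of $\vartheta=(\lambda^0,\phi^0,\Sigma^0)$ with $\|\lambda^0\|,\|\phi^0\|\le M$ and $I/M\le\Sigma^0\le M^2I$. Let $\psi_t(\vartheta)\in\mathbb R^d$ stack the three vectors
$$\Upsilon^{-1}y_t\{1-(F_t-\phi^0)'(\Sigma^0)^{-1}\lambda^0\},\qquad F_t-\phi^0,\qquad \mathrm{vech}\{(F_t-\phi^0)(F_t-\phi^0)'-\Sigma^0\}.$$
Write $T'=|\mathcal T|$ and $z=\sqrt{2\log(2d/\alpha_0)}$, where $1-\alpha_0$ is the nominal level. The confidence set $\mathcal C$ consists of the components $\lambda^0$ of all $\vartheta\in\Theta$ that satisfy
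$$\Big|\frac1{\sqrt{T'}}\sum_{t\in\mathcal T}\psi_{it}(\vartheta)\Big|\le\frac z2\Big(1+\frac1{T'}\sum_{t\in\mathcal T}\psi_{it}(\vartheta)^2\Big),\qquad i=1,\dots,d. \tag{5}$$

**Theorem 3.** *(a) Under FACTORS, ERRORS and LOADINGS(i) and (iii),*
$$P(\lambda\in\mathcal C)\ge1-\alpha_0-CT^{-1/4},$$
*where $C$ does not depend on $N,T,b$ or $L$.*

*(b) Under the conditions of Theorem 2, with constants that may also depend on $\alpha_0$, all points of $\mathcal C$ satisfy (4) simultaneously with probability at least $1-\alpha$.*

*Both parts remain true if $\sigma$ is replaced by a nonrandom number of the same order.*

Part (a) does not use the rank condition. There $b$ is only an upper bound on the weak betas, so irrelevant factors and the processes of Theorem 1(a) are covered. If $\theta=O(1)$, $N=O(T)$ and $s\ge1/2$, then $\sigma\asymp(NL)^{-1/2}$. In that case the set can be computed without knowing $\theta$ or $s$.

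## Appendix A: proofs

Write $X\prec x$, or $X=O_\prec(x)$, if $\|X\|_q\le C_qx$ for every $q\ge2$. The constant $C_q$ does not depend on $N,T,b,L$, the date or the process. By Hölder's inequality, such bounds can be multiplied. We use two further facts.

* Burkholder's inequality (see Pinelis, 1994): martingale differences $X_j$ in a Euclidean space of any dimension satisfy $\|\sum_jX_j\|_q\le C_q(\sum_j\|X_j\|_q^2)^{1/2}$.
* By ERRORS, $e_t\prec\sqrt N$. If $Y\prec y$ is $\mathcal G_{t-1}$-measurable and has a bounded number of columns, then $Y'e_t\prec y$.

### Proof of Theorem 1

In this proof the constants in $\prec$ depend only on $q$ and $k$.

We use Le Cam's two-point bound with Pinsker's inequality (Tsybakov, 2009, Chapter 2). Suppose two distributions of the data have Kullback–Leibler divergence $\mathrm{KL}\le1/8$ and their parameters are $\ell$ apart. Then under one of them any estimator errs by at least $\ell/2$ with probability at least $3/8$.

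*Step 1: common design.* Reserve a target group of $N'=\lfloor N/k\rfloor$ assets for the first weak factor. Divide the rest into $k-1$ groups of at least $N'$ assets, one for each remaining factor. In each of these groups, the rows of $\Gamma_t$ equal the corresponding unit vector and the errors are independent standard normal.

In Steps 2–4, all factors are independent fair signs and $\phi=0$. The first strong factor has premium 2, the first weak factor has premium $\ell\in[0,1]$, and the other premia are zero. Write $f_t$ for the first weak factor, and $g_t\in\{1,3\}$ for 2 plus the first strong factor.

The target group has betas $bu_t$ on the first weak factor, betas $w_t$ on the first strong factor, and no other loadings. Given the factors, the other groups are independent of it and their distribution does not involve $\ell$. We can thus ignore them when computing divergences, and we write $r_t$ for the returns of the target group.

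For scalars $x,y$ we have
$$N'x^2+\|xw_t+yu_t\|^2\ge N'x^2+\tfrac12y^2\|u_t\|^2-x^2\|w_t\|^2 .$$
Hence $\Gamma_t'\Gamma_t\ge(N'/8)I$ whenever $\|u_t\|^2\ge N'/4$ and $\|w_t\|^2\le N'/2$.

FACTORS and ERRORS will hold by construction. Since $\theta_0\le C_\beta$ and the $M_q$ are large, membership in $\mathcal P$ then follows from
$$(u_t,w_t)\prec\sqrt N,\qquad (u_{t+l}-u_t,\;w_{t+l}-w_t)\prec\theta_0\sqrt N\,(l/T)^s, \tag{6}$$
$$P\big(\|u_t\|^2<N'/4\ \text{ or }\ \|w_t\|^2>N'/2\big)\le C/n. \tag{7}$$
Put $\kappa=\theta_0T^{-s}$.

*Step 2: part (a).* Use Example 1 in dimension $N'$ with premium $\ell$, taking $u_t=\tilde u_t$ and $w_t=0$. By (3),
$$\tilde u_{t+l}-\tilde u_t\prec\sqrt N\,\theta\,(l/T)^{1/2}. \tag{8}$$
The condition in (a) gives $\theta(l/T)^{1/2}\le\theta_0(l/T)^s$ for $1\le l\le T$, so (6) holds. Chebyshev's inequality gives (7). The distribution of the data does not depend on $\ell$, which proves (a).

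*Step 3: the case $s>1/2$ and $\theta_0T^{1/2-s}<\theta\le\theta_0$.* Define
$$L_0=T(\theta/\theta_0)^{2/(2s-1)}\in(1,T],\qquad\text{so that}\qquad b\sqrt{L_0}=\theta_0(L_0/T)^s\le\theta_0. \tag{9}$$
Keep $a_t,c_t,\eta_t,\tilde u_t,\nu_t$ from Step 2. Let $\xi_t$ be i.i.d. $N(0,I_2)$, independent of these variables and of the factors. Define $N'\times2$ matrices by $X_1=0$ and
$$X_{t+1}=(1-L_0^{-1})X_t+L_0^{-1/2}r_t\,(1,f_t),\qquad \bar X_t=\frac{X_t}{\max\{1,\|X_t\|/\sqrt{N'}\}} .$$
These are functions of past data that do not involve $\ell$. Set
$$x_t=b\sqrt{L_0}\,X_t(\ell,1)',\qquad u_t=\tilde u_t+x_t,\qquad w_t=\kappa\bar X_t\xi_t,\qquad e_t=c_t\eta_t .$$
Include $\tilde u_1$ and all the $\xi_t$ in $\mathcal G_0$, so that the loadings are predetermined. Model (1) becomes
$$r_t=a_tx_t+\kappa g_t\bar X_t\xi_t+\nu_t. \tag{10}$$

We first bound $X_t$. We have $X_t=\sum_{j<t}\omega_jr_j(1,f_j)$ with $\omega_j=L_0^{-1/2}(1-L_0^{-1})^{t-1-j}$. These weights satisfy $\sum\omega_j^2\le1$ and $\sum\omega_j\le\sqrt{L_0}$. Substitute (10) and condition on the factors.

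* The $\nu_j$ contribute a matrix whose two columns each have independent Gaussian entries of variance at most one. By Gaussian concentration, its norm is at most $2\sqrt{N'}+O_\prec(1)$.
* The $\xi_j$ contribute a martingale in the filtration generated by the pairs $(\nu_j,\xi_j)$. It is $O_\prec(\kappa\sqrt N)$.
* The remaining term has norm at most $\sum_j4b^2\sqrt{L_0}\,\omega_j\|X_j\|$. Its coefficients sum to at most $4\theta_0^2\le1/2$.

Thus $h_t=\|(\|X_t\|-4\sqrt{N'})_+\|_q$ satisfies $h_t\le C_q\sqrt{N/n}+\frac12\max_{j<t}h_j$. By induction $h_t\le2C_q\sqrt{N/n}$. Therefore
$$X_t\prec\sqrt N,\qquad x_t\prec b\sqrt{L_0N},\qquad P(\|X_t\|>5\sqrt{N'})\le C/n .$$
When $\|X_t\|\le5\sqrt{N'}$ we have $\|x_t\|\le5\sqrt2\,\theta_0\sqrt{N'}\le\sqrt{N'}/4$. Also, $\|\tilde u_t\|\ge\frac34\sqrt{N'}$ except with probability at most $C/N$, and $\|w_t\|^2\le\kappa^2N'\|\xi_t\|^2$. Together these give (7) and the first part of (6).

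Next consider the increments. Inverting (2) gives $\tilde u_t=a_t\nu_t+c_t\tilde u_{t+1}$. By definition, $x_{t+1}=(1-L_0^{-1})x_t+a_tr_t$. When we add the two increments and use (10), the rough term $a_t\nu_t$ cancels:
$$u_{t+1}-u_t=(1-c_t)\tilde u_{t+1}+(a_t^2-L_0^{-1})x_t+a_tg_tw_t .$$
We have $1-c_t\le4b^2$, $b\le L_0^{-1/2}$ and $\kappa\le L_0^{-1/2}$. So this increment is $O_\prec(b\sqrt{N/L_0})$. For $l\le L_0$, summing and using (9) and $s\le1$ gives
$$u_{t+l}-u_t\prec\sqrt N\,\theta_0(L_0/T)^s\,(l/L_0)\le\sqrt N\,\theta_0(l/T)^s .$$
For $l>L_0$, (8) and the bound on $x_t$ give
$$u_{t+l}-u_t\prec\sqrt N\,\theta(l/T)^{1/2}=\sqrt N\,\theta_0(L_0/T)^{s-1/2}(l/T)^{1/2}\le\sqrt N\,\theta_0(l/T)^s .$$
Finally, $w_t\prec\sqrt N\theta_0T^{-s}$. Hence (6) holds and the process belongs to $\mathcal P$.

It remains to bound the divergence. Given the factors, the pairs $(\nu_t,\xi_t)$ are independent standard Gaussian vectors, and past returns are functions of past pairs. By (10), the distribution of $r_t$ given the factors and past returns is
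$$N\big(X_tp_t(\ell),\ I+\kappa^2g_t^2\bar X_t\bar X_t'\big),\qquad p_t(\ell)=b^2\sqrt{L_0}\,(\ell+f_t)(\ell,1)' .$$
The covariance is the same function of the data for every $\ell$. Moreover, $\|p_t(\ell)-p_t(0)\|^2\le5b^4L_0\ell^2$. Since $g_t\ge1$ and $\|\bar X_t\|^2\le N'$,
$$\bar X_t'(I+\kappa^2g_t^2\bar X_t\bar X_t')^{-1}\bar X_t\le\min\{N',\kappa^{-2}\}I_2 .$$
By the chain rule, the divergence between premia $\ell$ and $0$ satisfies
$$\mathrm{KL}\le\tfrac52b^4L_0\ell^2\min\{N',\kappa^{-2}\}\sum_{t=1}^TE\max\{1,\|X_t\|^2/N'\}\le C\ell^2n\theta^4\frac{L_0}T\le C'\ell^2\mathcal I .$$

*Step 4: the case $\theta>\theta_0$ or $s\le1/2$.* Let $u_t=\iota$, the vector of ones. Let $w_t=\kappa\xi_t\iota$ with scalar i.i.d. standard normal $\xi_t$, and take standard normal errors. Conditions (6) and (7) hold. Given the factors, the $r_t$ are independent $N(b(\ell+f_t)\iota,\ I+\kappa^2g_t^2\iota\iota')$. Therefore
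$$\mathrm{KL}\le\tfrac12Tb^2\ell^2\min\{N',\kappa^{-2}\}\le C\ell^2n\theta^2\le C'\ell^2\mathcal I .$$

*Step 5: conclusion.* Steps 2–4 cover all cases. Taking $\ell=c\min\{1,\mathcal I^{-1/2}\}$ gives a lower bound of that order.

For the term $T^{-1/2}$, take $u_t=\iota$, $w_t=0$, and independent standard Gaussian factors and errors. Shift the first weak coordinate of both $\phi$ and $\lambda$ by $\ell$. The distribution of returns given the observed factors is unchanged, so $\mathrm{KL}=T\ell^2/2$. Take $\ell=1/(2\sqrt T)$. The larger of the two lower bounds is at least half their sum, which proves (b). $\square$

### Two lemmas

Fix $t\in\mathcal T$ and drop the subscript $t$ from $Z,U,V,W,\chi$. Put $t_1=t-2m$ and $t_0=t_1-L$. Let
$$\Lambda_j=(B_{1j},\mu_j),\qquad g_j=\big((\lambda_1+f_{1j})',v_j'\big)',$$
so that $r_j=\Lambda_jg_j+B_{2j}(\lambda_2+f_{2j})+e_j$. Loadings without a date, such as $\Gamma,\Lambda,B_2$, are taken at $t_0$. Starred loadings are taken at $t_1$.

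Define the exposures $H_t$ by replacing $r_t$ with $B_t$ in step (3) of the algorithm. The portfolio weights are $\mathcal G_{t-1}$-measurable, so
$$E[y_t\mid\mathcal G_{t-1}]=H_t\lambda,\qquad E[y_tf_t'\mid\mathcal G_{t-1}]=H_t\Sigma_F. \tag{11}$$
Put $\tau=b+n^{-1/2}$. Since $\zeta/b=1+\sqrt K/\theta$, we have
$$b^2\varepsilon=\zeta b(\tau+K^{-s}),\qquad \varepsilon\ge\max\{\tau,\,K^{-s},\,L^{-1/2}\}. \tag{12}$$

**Lemma 1.** *Assume FACTORS, ERRORS and LOADINGS(i) and (iii). Then $\Upsilon^{-1}y_t\prec1$. There is a random $m\times k_2$ matrix $\pi$ such that, with $Q=B_2-\Lambda\pi$,*
$$H_t=\begin{pmatrix}\chi B_1'B_1/N+O_\prec(\varepsilon)&O_\prec(b)\\ O_\prec(\sigma)&\chi Q'Q/N+O_\prec(b^2\varepsilon)\end{pmatrix}.$$

**Proof.** Expressions that involve inverses are understood to be multiplied by $\chi$.

*Step 1: the rolling betas.* In this step, sums and averages run over $j=t_0,\dots,t_1-1$. We have $Z=L^{-1}\sum r_jp_j'$, where $p_j=\hat\Sigma_t^{-1}(f_j-\bar f)$. Burkholder's inequality gives $\bar f\prec L^{-1/2}$ and $\hat\Sigma_t-\Sigma_F\prec L^{-1/2}$. Hence $p_j=\Sigma_F^{-1}f_j+O_\prec(L^{-1/2})$.

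Since $L^{-1}\sum(\lambda+f_j)p_j'=I$, we can write
$$Z=B+\Lambda J+\bar E+D,$$
where $\Lambda J=\mu L^{-1}\sum v_jp_j'$ (the first $k_1$ rows of $J$ are zero), $\bar E=L^{-1}\sum e_jp_j'$, and
$$D=L^{-1}\sum\{(\Lambda_j-\Lambda)g_j+(B_{2j}-B_2)(\lambda_2+f_{2j})\}p_j' .$$
The sequences $v_j$, $v_jf_j'$, $e_j$ and $e_jf_j'$ are martingale differences, and $\Gamma$ is determined before the window begins. Therefore
$$J\prec L^{-1/2},\qquad \bar E\prec\sqrt{N/L},\qquad\Gamma'\bar E\prec\sqrt{N/L}.$$
By LOADINGS(iii), $D\prec\sqrt NK^{-s}$.

The last $k_2$ columns $D_2$ of $D$ obey a sharper bound. The part involving $B_{2j}-B_2$ is $O_\prec(\sqrt NK^{-s}b)$. In the other part, replacing $p_j$ by $\Sigma_F^{-1}f_j$ costs $O_\prec(\sqrt NK^{-s}L^{-1/2})$. The last $k_2$ columns of $g_jf_j'\Sigma_F^{-1}$ have conditional mean zero, and $\Lambda_j-\Lambda$ is predetermined. What remains is thus an average of martingale differences, and it is also $O_\prec(\sqrt NK^{-s}L^{-1/2})$. So $D_2\prec\sqrt N\zeta K^{-s}$, and
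$$Z_2\prec\sqrt N\zeta,\qquad\Gamma'(\bar E_2+D_2)\prec N\zeta(n^{-1/2}+K^{-s}). \tag{13}$$
We also have $Z_1=B_1+O_\prec(\sqrt N(K^{-s}+L^{-1/2}))$. With (12), this proves the claims about $y_{1t}$ and the first block row of $H_t$.

*Step 2: the hedge.* Write
$$U=\Lambda^*A_U+B_2^*G_U+R_U,\qquad V=\Lambda^*A_V+B_2^*G_V+R_V .$$
The $m\times m$ matrices $A_U,A_V$ have columns $g_j$, and $G_U,G_V$ have columns $\lambda_2+f_{2j}$. Each column of $R_U$ or $R_V$ is $e_j+O_\prec(\sqrt NT^{-s})$.

The matrices $\Gamma^*$ and $Z$ are determined before all these dates, and $V$ is determined before the dates in $U$. Hence
$$\Gamma^{*\prime}R_V\prec Nn^{-1/2},\qquad V'R_U\prec Nn^{-1/2},\qquad Z_2'R_U\prec N\zeta n^{-1/2}. \tag{14}$$
With $S=\Lambda^{*\prime}\Lambda^*/N$, it follows that
$$V'U/N=A_V'SA_U+\Delta,\qquad\Delta\prec\tau. \tag{15}$$
Let $A$ be either $A_U$ or $A_V$, and put $\Xi=\|S\|(\|A_U\|+\|A_V\|)\prec1$. When $\chi=1$,
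$$c_*\le\Xi\,\sigma_{\min}(A)+\|\Delta\|\le\Xi\,\sigma_{\min}(A)+\frac{c_*}2+\frac{\|\Delta\|^2}{2c_*}.$$
So every matrix $Y$ with $m$ rows satisfies
$$\chi\|Y\|\le C\,\Xi\,\|A'Y\|+C\|\Delta\|^2\|Y\|. \tag{16}$$

*Step 3: exposure to the weak factors.* Put $\gamma=(V'U)^{-1}V'B_2^*$ and $\pi=A_U\gamma$. Both are $O_\prec(b)$. Let $Q^*=B_2^*-\Lambda^*\pi$. Then $Q=\Gamma\Pi$ and $Q^*=\Gamma^*\Pi$ for one and the same matrix $\Pi\prec b$, which has $bI_{k_2}$ as a block. In particular, $Q^*-Q\prec\sqrt NbK^{-s}$. By the definition of $W$,
$$WB_2^*=Q^*-(B_2^*G_U+R_U)\gamma. \tag{17}$$

Since $V'W=0$, (14) and (17) give $V'Q^*\prec Nb\tau$. Also, $(B_2^*G_V+R_V)'Q^*\prec Nb\tau$ by (14). Subtracting gives $A_V'\Lambda^{*\prime}Q^*\prec Nb\tau$. Now (16) yields $\Lambda^{*\prime}Q^*\prec Nb\tau$, and hence
$$\Lambda'Q\prec Nb(\tau+K^{-s}).$$

Write $Z_2=Q+\Lambda(\pi+J_2)+\bar E_2+D_2$, where $\pi+J_2\prec\zeta$. The last display, (12) and (13) give
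$$Z_2'Q=Q'Q+O_\prec(Nb^2\varepsilon).$$
By (13), (14) and (17), we also have $Z_2'WB_2^*-Z_2'Q\prec N\zeta b(K^{-s}+\tau)$. Thus
$$Z_2'WB_2^*=Q'Q+O_\prec(Nb^2\varepsilon)\prec N\sigma. \tag{18}$$

*Step 4: exposure to the strong factors.* Since $WU=0$,
$$Z_2'W\Lambda^*A_U=-Z_2'WB_2^*G_U-Z_2'R_U+Z_2'U(V'U)^{-1}V'R_U .$$
By (14) and (18), the right side is $O_\prec(N\sigma)$. We also have $W'Z_2\prec\sqrt N\zeta$, which gives the crude bound $Z_2'W\Lambda^*\prec N\zeta$. Applying (16) to the transpose of this matrix,
$$Z_2'W\Lambda^*\prec N\sigma+N\zeta\tau^2\prec N\sigma .$$

Moving from date $t_1$ to date $t$ changes $Z_2'W\Lambda^*$ by $O_\prec(N\zeta T^{-s})$ and $Z_2'WB_2^*$ by $O_\prec(N\zeta bT^{-s})$. Both changes are within the stated errors. Finally, $Z_2'We_t\prec\sqrt N\zeta\le N\sigma$. This proves the claims about $y_{2t}$ and the second block row of $H_t$. $\square$

**Lemma 2.** *Call a date $t\in\mathcal T$ good if $\chi_t=1$ and $\Gamma_{t_0}'\Gamma_{t_0}\ge(N/M)I$. If $c_*$ is small enough, there is a constant $p>0$ such that, under every $P\in\mathcal P$, the fraction of good dates is at least $p$ with probability at least $1-C(\varepsilon+T^{-1})$.*

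**Proof.** For a $\mathcal G_{j-1}$-measurable unit vector $a$, we have $E[(a'g_j)^2\mid\mathcal G_{j-1}]\ge1/M$, and the conditional fourth moments are bounded. By the Paley–Zygmund and Markov inequalities, there are constants $p_1,C_1>0$ such that
$$P\big((a'g_j)^2\ge1/(2M),\ \|g_j\|\le C_1\,\big|\,\mathcal G_{j-1}\big)\ge p_1 .$$
Apply this successively to the columns of $A_V$ and then of $A_U$, taking $a$ orthogonal to the earlier columns of the same matrix. On the resulting event, both determinants are bounded away from zero and both norms are bounded. So for some constant $a_0\in(0,1]$, the event
$$\mathcal A_t=\{\sigma_{\min}(A_U)\ge a_0,\ \sigma_{\min}(A_V)\ge a_0\}$$
has probability at least $p_1^{2m}$ given $\mathcal G_{t_1-1}$. Put $p=p_1^{2m}/3$.

The variables $1_{\mathcal A_t}-P(\mathcal A_t\mid\mathcal G_{t-2m-1})$ are bounded and are uncorrelated at lags of $2m$ or more. By Chebyshev's inequality, $\mathcal A_t$ holds on a fraction at least $2p$ of dates, except with probability $C/T$.

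Let $c_*\le a_0^2/(2M)$. By (15), a date is good if $\mathcal A_t$ holds together with three further conditions:

* the rank condition holds at $t_0$ and $t_1$;
* $\|\Delta\|\le c_*$;
* $\|\hat\Sigma_t-\Sigma_F\|\le c_*$.

By (12), the probability that one of these three fails is at most $C(n^{-1}+\tau+L^{-1/2})\le C'\varepsilon$. By Markov's inequality, the probability that failures occur on more than a fraction $p$ of dates is at most $C'\varepsilon/p$. $\square$

### Proof of Theorem 2

Take $c_\alpha\le1$, so that $\varepsilon\le1$. The definitions then give
$$\frac{\sigma}{\sqrt T}\le2b^2\rho,\qquad \sigma b\le2b^2\varepsilon,\qquad b\rho\le\frac{\varepsilon}{\sqrt T}. \tag{19}$$
Let $\bar H$ be the average of $H_t$ over $\mathcal T$, and note that $T'\ge T/4$. By (11), Lemma 1 and Burkholder's inequality, the averages of $\Upsilon^{-1}(y_t-H_t\lambda)$ and $\Upsilon^{-1}(y_tf_t'-H_t\Sigma_F)$ are $O_\prec(T^{-1/2})$. The sample mean and covariance of the factors have errors of the same order. Hence, uniformly over $\mathcal P$,
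$$\Upsilon^{-1}(\hat H-\bar H)=O_p(T^{-1/2}),\qquad\Upsilon^{-1}(\bar y-\hat H\lambda)=O_p(T^{-1/2}). \tag{20}$$

Let $P_1$ and $P_2$ be the averages over $\mathcal T$ of $\chi B_1'B_1/N$ and $\chi Q'Q/N$. Every summand is positive semidefinite. On a good date, $B_1'B_1\ge(N/M)I$ and $Q'Q=\Pi'\Gamma'\Gamma\Pi\ge(Nb^2/M)I$.

Combine this with Lemmas 1 and 2, (19), (20) and Markov's inequality. For $c_\alpha$ small, there is an event of probability at least $1-\alpha$ on which $P_1\ge(p/M)I$, $P_2\ge(p/M)b^2I$, and
$$\hat H=\begin{pmatrix}P_1+O(\varepsilon+\rho)&O(b+T^{-1/2})\\O(\sigma)&P_2+O(b^2(\varepsilon+\rho))\end{pmatrix},\qquad \Upsilon^{-1}(\bar y-\hat H\lambda)=O(T^{-1/2}).$$
The implied constants depend on $\alpha$ but not on $c_\alpha$.

For $c_\alpha$ small, $\hat H_{11}^{-1}=O(1)$. By (19),
$$\hat H_{21}\hat H_{11}^{-1}\hat H_{12}=O(\sigma b+\sigma T^{-1/2})=O(b^2(\varepsilon+\rho)).$$
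The Schur complement $\hat H_{22}-\hat H_{21}\hat H_{11}^{-1}\hat H_{12}$ therefore has an inverse of order $b^{-2}$, and $\hat H$ is invertible. Block elimination and (19) show that, for any $x=(x_1',x_2')'$,
$$\Upsilon^{-1}\hat Hx=O(T^{-1/2})\ \Longrightarrow\ \begin{cases}x_2=O\big(\sigma/(b^2\sqrt T)\big)=O(\rho),\\ x_1=O\big(T^{-1/2}+(b+T^{-1/2})\rho\big)=O(T^{-1/2}).\end{cases} \tag{21}$$
Apply this to $x=\hat\lambda-\lambda$, for which $\hat Hx=\bar y-\hat H\lambda$. $\square$

### Proof of Corollary 1

The lower bound is Theorem 1(b). If $\mathcal I$ is bounded by a constant, the estimator zero attains it. So let $\mathcal I\ge C$. Expanding the definition,
$$\varepsilon=b+n^{-1/2}+K^{-s}+\sqrt{\frac KT}+\frac{\sqrt K}{\theta\sqrt n}+\frac{K^{1/2-s}}\theta. \tag{22}$$
When $K\le T$, rounding $L$ to an integer changes $K$ by a factor of at most two, which affects only constants.

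Let $s>1/2$ and take $K=A\max\{1,\theta^{-2/(2s-1)}\}$ with $A\ge1$. The third and sixth terms of (22) are at most $A^{-s}$ and $A^{1/2-s}$. For the fourth and fifth terms there are two cases.

* If $\theta\le1$, then $K=A(n/\mathcal I)^{1/(4s-1)}\le AT\mathcal I^{-1/3}$, because $n\le T^{4s-1}$. The fifth term is at most $\sqrt{A/\mathcal I}$.
* If $\theta>1$, then $K/T\le A/\sqrt n$. The fifth term is at most $\sqrt{A/n}$.

In both cases $\rho\le T^{-1/2}+(1+\sqrt A)\mathcal I^{-1/2}$. Choose $A$ large and then $C$ large, so that Theorem 2 applies with $\alpha=1/4$.

If $s\le1/2$, take $K=A$. The sixth term of (22) is at most $\sqrt A/C$. The other terms and $\rho$ are bounded as in the case $\theta>1$. $\square$

### Proof of Corollary 2

(a) Put $\theta_*=n^{-(2s-1)/(8s-2)}$. If $\theta/\theta_*$ is bounded along a subsequence, then so is $\mathcal I$. Theorem 1(b) then rules out uniform consistency.

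Conversely, let $\theta/\theta_*\to\infty$ and $K\asymp n^{1/(4s-1)}$. Then $K\to\infty$, and
$$K/T=O\big(T^{(1-2s)/(4s-1)}\big)\to0,\qquad K^{1/2-s}\asymp\theta_*,\qquad\sqrt{K/n}\asymp\theta_*^2 .$$
By (22), $\varepsilon\to0$. Also $\rho=O(T^{-1/2}+\theta_*^2/\theta+\theta_*^2/\theta^2)\to0$. For every $\alpha$, Theorem 2 eventually applies, and this gives uniform consistency.

(b) The first claim is Theorem 1(a). For the second, $\theta\le\sqrt T$, so $K\asymp\theta\to\infty$ gives $\varepsilon\to0$ and $\rho\to0$. $\square$

### Proof of Theorem 3

(a) The true parameter lies in $\Theta$. At this value, (11) and FACTORS show that $\psi_t$ is a martingale difference sequence. Lemma 1, which does not use the rank condition, gives $\psi_t\prec1$.

Fix a coordinate $i$ and a sign, and put $x_t=\pm z\psi_{it}/\sqrt{T'}$. The function $e^{x-x^2/2}$ has Taylor polynomial $1+x$ of degree two at zero, and its third derivative is bounded by 6 in absolute value. Hence $e^{x-x^2/2}\le1+x+|x|^3$ for all real $x$.

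With $R=\sum_tE[|x_t|^3\mid\mathcal G_{t-1}]$, successive conditioning gives
$$E\exp\Big\{\sum_t(x_t-x_t^2/2)-R\Big\}\le1,\qquad ER\le CT^{-1/2}.$$
Two applications of Markov's inequality yield
$$P\Big(\sum_t(x_t-x_t^2/2)>z^2/2\Big)\le e^{-z^2/2+T^{-1/4}}+CT^{-1/4}.$$
The event on the left is a one-sided violation of (5). Since $e^{-z^2/2}=\alpha_0/(2d)$, a union bound over the $2d$ choices proves (a).

(b) The set $\Theta$ is compact, and $F_t\prec1$ and $\Upsilon^{-1}y_t\prec1$. So the right side of (5) is $O_p(1)$ uniformly over $\Theta$. At all accepted $\vartheta$ simultaneously, the sample moments are therefore $O_p(T^{-1/2})$.

The last two blocks of moments place $\phi^0$ and $\Sigma^0$ within $O_p(T^{-1/2})$ of the sample mean and covariance of $F_t$. The first block then gives $\Upsilon^{-1}(\bar y-\hat H\lambda^0)=O_p(T^{-1/2})$. By (20),
$$\Upsilon^{-1}\hat H(\lambda^0-\lambda)=O_p(T^{-1/2})$$
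uniformly over $\mathcal C$, and (21) gives the claim.

Multiplying $\sigma$ by a factor bounded away from zero and infinity changes only the constants in both parts. $\square$
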